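# Unquenched Dirac Spectra of Heavy-Quark Lattice QCD at Nonzero Baryon Chemical Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiral random matrix theory predicts that the unquenched Dirac spectral density at nonzero chemical potential oscillates with an amplitude that grows exponentially with the volume. We prove this behavior in four-dimensional $SU(N_c)$ lattice gauge theory, $N_c\ge3$, with heavy staggered quarks and any gauge coupling. First, we tune the chemical potential to the vicinity of the pion threshold, send the quark mass $m$ to infinity with time extent $N_t\propto m^4$, and then send the spatial volume to infinity. In this limit we obtain all correlation functions of the Dirac eigenvalues near the quark mass, for any number of flavors. The one-flavor density has the same edge scaling limit as the random matrix formula. Second, we take one flavor and fix a sufficiently large spatial volume and then a sufficiently large mass. On an interval of chemical potentials, the zero temperature partition function keeps its vacuum value while the total variation of the spectral density grows exponentially with the four-volume. Light quarks and the continuum limit are not treated.

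## I. Introduction

At zero temperature the thermodynamics of QCD does not depend on the quark chemical potential $\mu$ until baryons appear. The Dirac eigenvalues do depend on $\mu$, and the quark mass enters their support already at half the pion mass [1]. Between these two thresholds the independence of $\mu$ has to come from cancellations due to the phase of the fermion determinant. This is known as the Silver Blaze problem [2].

Osborn [3] solved a random matrix model of this situation. Akemann, Osborn, Splittorff and Verbaarschot [4] factorized its spectral density into bosonic and fermionic partition functions. They found that the one-flavor density has a period of the order of the inverse volume and an exponentially large amplitude. These oscillations were later shown to produce the correct chiral condensate [5].

The argument that QCD behaves in the same way rests on the chiral Lagrangian, whose zero momentum part agrees with random matrix theory [6]. The oscillations have been found directly in one-dimensional QCD [7], which has no spatial hopping. Rigorous results on non-Hermitian spectral statistics, such as [8], concern matrix ensembles without a gauge action or a fermion determinant. Cold dense QCD with heavy quarks has been studied by strong coupling and hopping expansions [9]. To our knowledge, neither the form of the unquenched density nor its exponential growth has been derived from a four-dimensional gauge theory.

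In this paper we derive both for heavy staggered quarks. The gauge group can be $SU(3)$, and the Wilson coupling $\beta\ge0$ is arbitrary.

* Theorem 1 gives all microscopic correlation functions near the quark mass. It holds for $\mu$ near the pion threshold, in the limit $m\to\infty$ with $N_t\propto m^4$, followed by the limit of infinite spatial volume.
* Theorem 2 concerns one flavor at a fixed large spatial volume and a fixed mass, large in a way that depends on $\beta$ and on that volume. It proves the Silver Blaze property as $N_t\to\infty$, and exponential growth of the spectral density with an extensive exponent.

The mechanism is a separation of scales in the propagator matrix [10], which transports a quark once around the time circle. At order $m^{-2}$ spatial hopping is unitary and mixes all sites and colors. The modulus of the propagator fluctuates only at order $m^{-4}$. By then the mixing has made these fluctuations isotropic, and the gauge dynamics survives in a single diffusion constant.

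Averaging of this kind is known for weakly disordered wires [11–13], and we take the idea from there. The limiting quenched point process is also known. It is the Coulomb gas on a cylinder [14], which occurs for long products of Ginibre matrices [15]. What is new here is its derivation from a gauge theory, together with control of the complex fermion determinant.

Section II defines the model, and section III reduces the determinant to the propagator matrix. Its generating functions are computed in section IV. The two theorems are proved in sections V and VI. Section VII gives explicit densities and compares them with [4]. Two technical steps are deferred to appendices.

## II. The spectral density on the lattice

Space is the torus $X=(\mathbb Z/L\mathbb Z)^3$ with $L\ge6$ even, and $N_t$ is even. We put
$$n=N_cL^3,\qquad V=N_tL^3 .$$
The spatial links at time $t$ are denoted by $u_t$. The temporal links from $t$ to $t+1$ form a block diagonal matrix $U_t$ in $\mathcal G=SU(N_c)^X\subset SU(n)$. This group acts on spatial links by gauge transformations $u\mapsto h\cdot u$.

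The staggered Dirac operator, with antiperiodic boundary conditions in time, is
$$2(D\psi)_t=e^{\mu}U_t\psi_{t+1}-e^{-\mu}U_{t-1}^\dagger\psi_{t-1}+(-1)^tA(u_t)\psi_t, \tag{1}$$
$$(A(u)\psi)(x)=\sum_{i=1}^3(-1)^{x_1+\dots+x_{i-1}}\big[u_i(x)\psi(x+e_i)-u_i(x-e_i)^\dagger\psi(x-e_i)\big].$$
Its eigenvalues $z_j$ come in pairs $\pm z_j$. By a flavor we mean one staggered field.

Let $\langle\cdot\rangle_{\rm YM}$ be the average with the Wilson weight $\exp(\frac\beta{N_c}\sum_p{\rm Re\,tr}\,U_p)$, $\beta\ge0$. The partition function and the unquenched average are
$$Z(\mu)=\big\langle{\det}^{N_f}(D+m)\big\rangle_{\rm YM},\qquad 
\langle\mathcal O\rangle=\frac{\langle\mathcal O\,{\det}^{N_f}(D+m)\rangle_{\rm YM}}{Z(\mu)}. \tag{2}$$
The spectral density is the complex measure $\rho=\langle\sum_j\delta_{z_j}\rangle$. Its total mass is $nN_t$. We measure its amplitude by the total variation $\|\rho\|$.

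The temporal gauge transfer kernel of the pure gauge theory is continuous, strictly positive, symmetric and positive semidefinite [16]. Conjugating it by its gauge invariant ground state gives a reversible Markov chain $(v_j)$ on spatial fields. Let $p(u,u')$ be its transition density with respect to the stationary measure. By the Perron–Frobenius theorem the $j$-step density satisfies
$$p_j(u,u')=1+O(\theta^j)\quad\text{uniformly, for some }\theta<1. \tag{3}$$
With respect to the stationary measures of the $u_t$ and the Haar measures of the $U_t$, the Yang–Mills weight is proportional to $\prod_tp(u_t,U_t\cdot u_{t+1})$. This product has integral $1+O(\theta^{N_t})$.

We also use the open chain with the same transition weights. Its stationary expectation is denoted by $\mathbb E$. Given $u_0$, the pair $(h=U_0\cdots U_{j-1},\,u_j)$ has density $p_j(u_0,h\cdot u_j)$.

The matrix $A$ is anti-Hermitian, connects sites of opposite parity, and obeys $A(h\cdot u)=hA(u)h^\dagger$. The Hermitian matrix $W=A^2+6$ has vanishing diagonal blocks. The constant through which the gauge dynamics enters our scaling is
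$$\sigma=\frac1{2(n^2-1)}\sum_{j\in\mathbb Z}\mathbb E\,{\rm tr}\,W(v_0)W(v_j)\ \ge\ \frac3n. \tag{4}$$
The sum converges by (3), and every term is nonnegative because $p$ is positive semidefinite. The six straight two-link paths from each site give ${\rm tr}\,W^2\ge6n$, which proves the inequality.

Constants $c,C,\theta$ and error terms may depend on $N_c,\beta,L$ and the other fixed parameters. They do not depend on $m$ or $N_t$ unless this is indicated.

## III. The propagator matrix

For a large complex mass $w$ put $\epsilon=1/(2w)$ and $a_t=(-1)^tA(u_t)$. The recursion
$$b_t=\big(1+\epsilon a_t+\epsilon^2U_{t-1}^\dagger b_{t-1}U_{t-1}\big)^{-1} \tag{5}$$
maps the ball $\|b\|\le2$ into itself with Lipschitz constant $4|\epsilon|^2$. It therefore has a unique periodic solution in this ball, holomorphic in $\epsilon$. Set $B_t=e^{4\epsilon^2+\kappa\epsilon^4}b_t$. Expanding (5) gives
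$$\log B_t=-\epsilon a_t+\tfrac12\epsilon^2W(u_t)+\epsilon^3a_t'+O(\epsilon^4), \tag{6}$$
where $a'_t$ is anti-Hermitian and traceless. In particular $\log\det B_t=O(\epsilon^4)$.

Let $\Gamma=(-1)^{x_1+x_2+x_3}$. For real $\epsilon$ we have $B_t^\dagger=\Gamma B_t\Gamma$, so $\det B_t>0$. Since $W(u_t)$ commutes with $a_t$,
$$B_tB_t^\dagger=1+\epsilon^2W(u_t)+O(\epsilon^4), \tag{7}$$
and the same holds for $B_t^\dagger B_t$. We fix the real constant $\kappa$ by requiring
$$\mathbb E\log\det B_t=O(\epsilon^5). \tag{8}$$
The condition is the same for even and odd $t$, because conjugation by $\Gamma$ reverses the sign of every $a_t$.

The normalized propagator matrix and the quark energy are
$$T(\epsilon)=B_0U_0B_1U_1\cdots B_{N_t-1}U_{N_t-1},\qquad E(w)=-\log\epsilon+4\epsilon^2+\kappa\epsilon^4 .$$
Let $(S\psi)_t=U_t\psi_{t+1}$, and let $g$ act on time slice $t$ as $\epsilon b_t$. Then (5) is equivalent to
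$$2(D+w)=(1-e^{-\mu}S^{-1}g)\,g^{-1}\,(1+e^{\mu}gS).$$
Taking determinants we obtain, for $\mu\ge0$,
$$\det2(D+w)=\frac{e^{nN_tE(w)}}{\det T}\,\det\!\big(1+e^{N_t(\mu-E(w))}T\big)\,(1+\delta),\qquad|\delta|\le(C|\epsilon|)^{N_t}. \tag{9}$$
The factor $1+\delta$ is the determinant of $1-e^{-\mu}S^{-1}g$. We also have the deterministic bound $\|T^{\pm1}\|\le e^{C|\epsilon|N_t}$.

From now on $\epsilon=1/(2m)$ refers to the sea quark mass, and we parametrize the chemical potential by a real number $K$:
$$s=\sigma\epsilon^4,\qquad\mu=E(m)+\Big(K-\frac n2\Big)s. \tag{10}$$
We will see in section VI that $K\approx0$ is the pion threshold and $K\approx n/2$ is the onset of baryonic matter.

## IV. Generating functions from a transfer operator

The aim of this section is to compute the averages of all polynomials in $T$ and $\bar T$. Let $\pi_\lambda$ be the irreducible representation of $GL(n,\mathbb C)$ labeled by the partition $\lambda$, written in an orthonormal basis, and let $\chi_\lambda$ be its character. The quadratic Casimir of $SU(n)$ is
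$${\rm Cas}(\lambda)=\sum_i\lambda_i(\lambda_i+n+1-2i)-\frac{|\lambda|^2}n .$$

**Proposition 1.** *Fix partitions $\lambda,\nu$. Let $\epsilon>0$ be small, let $N_t\ge1/\epsilon$, and let $\epsilon_1,\epsilon_2\in\mathbb C$ satisfy $|\epsilon_i-\epsilon|\le\eta$, where $\epsilon^5\le\eta\le\epsilon^4$. Let $\Delta$ be a product of complex powers, with bounded exponents, of $\det T(\epsilon)$, $\det T(\epsilon_1)$ and $\overline{\det T(\epsilon_2)}$. Put*
$$\mathcal M=\Big\langle\Delta\;\pi_\lambda(T(\epsilon_1))\otimes\overline{\pi_\nu(T(\epsilon_2))}\Big\rangle_{\rm YM}.$$

*(i) If $\pi_\lambda$ and $\pi_\nu$ are inequivalent on $SU(n)$, then $\mathcal M=O(e^{-c\epsilon^2N_t})$.*

*(ii) If they are equivalent, and $P$ is the orthogonal projector on the invariant vector, then*
$$\mathcal M=e^{N_t[s\,{\rm Cas}(\lambda)+O(\eta)]}\,\big(P+O(\epsilon)\big)+O(e^{-c\epsilon^2N_t}).$$

Powers of $\det T$ are defined through $\sum_t\log\det B_t$. In case (ii) the representations differ by a power of the determinant, which can be absorbed in $\Delta$. We may therefore assume $\lambda=\nu$ in that case.

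### A. The transfer operator

Put $\ell=\lfloor\delta_0N_t\rfloor$, with a small constant $\delta_0$ chosen in Appendix A. We replace $b_t$ by the result of starting (5) from the identity $\ell+1$ steps earlier. This changes $\mathcal M$ by at most $N_t(C\epsilon)^{2\ell}e^{C\epsilon N_t}\le e^{-N_t}$, and it preserves (6)–(8). Now $B_t$ is a function of the window
$$\omega_t=(u_{t-\ell},U_{t-\ell},\dots,U_{t-1},u_t).$$

Write $\varpi=\pi_\lambda\otimes\bar\pi_\nu$. On continuous functions $F(\omega)$ with values in the space of $\varpi$ we use the norm
$$\|F\|=\sup|F|+\max_j2^j\,{\rm var}_jF .$$
Here ${\rm var}_jF$ is the largest change of $F$ when only variables more than $j$ steps in the past are changed. By the contraction property of (5), $B_t$ is bounded and holomorphic in this norm on a fixed disk in $\epsilon$. All estimates below are uniform in $\ell$.

Define
$$(\mathcal TF)(\omega_0)=\mathbb E\big[\varpi(U_0)F(\omega_1)\,\big|\,\omega_0\big].$$
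We have ${\rm var}_j\mathcal TF\le{\rm var}_{j+1}F$. Hence $\mathcal T^jF$ lies within $2^{-j}\|F\|$ of a function of $u_0$ alone. By (3), a further $j$ steps bring it exponentially close to a constant $\mathcal G$-invariant vector. Thus
$$\mathcal T=\Pi+Q,\qquad\Pi Q=Q\Pi=0,\qquad\|Q^j\|\le C\theta^j,$$
where $\Pi$ projects on the space $\mathcal V_0$ of constant $\mathcal G$-invariant vectors.

On functions of $u_0$ alone, $\mathcal T$ is the product of $p$ with the orthogonal projector imposing Gauss' law, and the two commute. There $Q$ is self-adjoint in $L^2$, with $0\le Q\le\theta$.

Two time steps are described by
$$\mathcal L=\varpi(B_0)\,\mathcal T\,\varpi(B_1)\,\mathcal T .$$
Here $\epsilon_1$ is used in the first tensor factor, $\epsilon_2$ in the second, and the one-step factors of $\Delta$ are included. Let $\Pi_\epsilon$ be the spectral projector of $\mathcal L$ that continues $\Pi$. We show in Appendix A that, for any fixed matrix $J$,
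$${\rm tr}\,J\mathcal M={\rm Tr}\big(J\mathcal L^{N_t/2}\Pi_\epsilon\big)+O(e^{-cN_t}). \tag{11}$$
It remains to analyze $\mathcal L$ on the finite dimensional range of $\Pi_\epsilon$, using analytic perturbation theory [17].

### B. Second order: mixing of sites and colors

Take first $\epsilon_1=\epsilon_2=\epsilon$ and $\Delta=1$. Let $\alpha=d\varpi(A)$ and $\gamma=d\varpi(W)$, viewed as multiplication operators. By (6),
$$\varpi(B_{0,1})=1\mp\epsilon\alpha+\tfrac12\epsilon^2(\alpha^2+\gamma)+O(\epsilon^3).$$
A matrix with vanishing diagonal blocks averages to zero under conjugation by $\mathcal G$. Therefore $\Pi\alpha\Pi=\Pi\gamma\Pi=0$. Writing $\mathcal L=\mathcal T^2+\epsilon\mathcal L_1+\epsilon^2\mathcal L_2+\cdots$, we find
$$\Pi\mathcal L_1=\Pi\alpha(Q-Q^2),\qquad\mathcal L_1\Pi=-(1-Q)\alpha\Pi,\qquad\Pi\mathcal L_2\Pi=\Pi\alpha(1-Q)\alpha\Pi .$$
The second order term of the reduced operator is $\Pi\mathcal L_2\Pi+\Pi\mathcal L_1(1-Q^2)^{-1}\mathcal L_1\Pi$. Since $\alpha^\dagger=-\alpha$, the restriction of $\mathcal L$ to the range of $\Pi_\epsilon$ is similar, by a map $1+O(\epsilon)$, to
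$$1-\epsilon^2H+O(\epsilon^3),\qquad H=\Pi\alpha^\dagger\,\frac{1-Q}{1+Q}\,\alpha\Pi\ \ge0. \tag{12}$$
Restoring $\epsilon_1,\epsilon_2$ and $\Delta$ changes $\mathcal L$ by $O(\epsilon^4)$, so (12) remains valid.

A vector $\phi\in\mathcal V_0$ lies in the kernel of $H$ exactly when $d\varpi(A(u))\phi=0$ for all $u$. Varying a single link $xy$ shows that $\phi$ is then annihilated by every matrix with blocks $Y$ at $(x,y)$ and $-Y^\dagger$ at $(y,x)$, where $Y$ is in the real span of $SU(N_c)$. For $N_c\ge3$ this span is closed under multiplication by the nonreal number $e^{2\pi i/N_c}$. It is therefore the full complex matrix algebra. Since the lattice is connected, these matrices generate $su(n)$.

The kernel of $H$ thus consists of the $SU(n)$-invariant vectors. If there are none, (11) and (12) prove (i). If $\lambda=\nu$, there is one simple eigenvalue $\Lambda=1+O(\epsilon^3)$, separated from the rest by a gap $c\epsilon^2$. Its contribution to $\mathcal M$ is $\Lambda^{N_t/2}(P+O(\epsilon))$, and the rest is $O(e^{-c\epsilon^2N_t})$.

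### C. Fourth order: the Casimir term

To determine $\Lambda$ we return to $\epsilon_1=\epsilon_2=\epsilon$ and $\Delta=1$. Write $\pi=\pi_\lambda$, and regard the values of $F$ as matrices, with $\varpi(B)F=\pi(B)F\pi(B)^\dagger$. Let $\widehat{\rm tr}$ be the normalized trace, and put
$$(F,F')=\mathbb E\,\widehat{\rm tr}\,F^\dagger F',\qquad\xi=d\pi(W).$$
Then $\Pi\xi=0$, and (7) gives
$$(\mathcal L-1)1=\epsilon^2(1+Q)\xi-\epsilon^3\alpha Q\xi+O(\epsilon^4).$$
We also have $\Pi\Pi_\epsilon=\Pi+\epsilon\,\Pi\alpha Q(1+Q)^{-1}+O(\epsilon^2)$. When this is applied to the previous line, the two terms of order $\epsilon^3$ cancel. Hence $F_1=\Pi_\epsilon1$ satisfies $(\mathcal L-1)F_1=O(\epsilon^4)$. Moreover,
$$F_1=1+(1-\mathcal L)^{-1}(1-\Pi_\epsilon)(\mathcal L-1)1=1+\epsilon^2(1-Q)^{-1}\xi+O(\epsilon^3),$$
where the inverse is taken on the range of $1-\Pi_\epsilon$.

Let $F_*$ be the spectral projection of $F_1$ on the eigenvector of $\Lambda$. Because of the gap $c\epsilon^2$, the difference $F_*-F_1$ is $O(\epsilon^2)$. It lies in the range of $\Pi_\epsilon$, so
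$$F_*=1+\epsilon^2(1-Q)^{-1}\xi+\epsilon^2\phi+O(\epsilon^3),\qquad\phi\in\mathcal V_0\ \text{bounded}.$$

Next put $T_2=B_0U_0B_1U_1$ and $T_2^\dagger T_2=e^Y$. By (7),
$$Y=\epsilon^2U_1^\dagger\big(U_0^\dagger W(u_0)U_0+W(u_1)\big)U_1+O(\epsilon^3).$$
Stationarity gives
$$(1,(\mathcal L-1)F)=\mathbb E\,\widehat{\rm tr}\big[(e^{d\pi(Y)}-1)F(\omega_2)\big]=\epsilon^2\big(\xi,(\mathcal T+\mathcal T^2)F\big)+O(\epsilon^3\|F\|).$$
The leading term vanishes for $F\in\mathcal V_0$. For $F=1$ we expand one order further. The term linear in $Y$ is $(|\lambda|/n)\,\mathbb E\,{\rm tr}\,Y$, which is $O(\epsilon^5)$ by (8). The quadratic term gives
$$(1,(\mathcal L-1)1)=\epsilon^4\big(\xi,(1+Q)\xi\big)+O(\epsilon^5).$$
Inserting $F_*$ we arrive at
$$\Lambda-1=\epsilon^4\Big(\xi,\Big[1+Q+\frac{Q+Q^2}{1-Q}\Big]\xi\Big)+O(\epsilon^5)=\epsilon^4\sum_{j\in\mathbb Z}(\xi,Q^{|j|}\xi)+O(\epsilon^5).$$
For traceless matrices, $\widehat{\rm tr}\,d\pi(Y_1)d\pi(Y_2)={\rm Cas}(\lambda)\,{\rm tr}(Y_1Y_2)/(n^2-1)$. By (4) we conclude that
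$$\Lambda=1+2s\,{\rm Cas}(\lambda)+O(\epsilon^5).$$

Finally we restore $\epsilon_1,\epsilon_2$ and $\Delta$. The perturbation $\delta\mathcal L$ has norm $O(\epsilon^4)$, and $(1,\delta\mathcal L\,1)=O(\eta)$ by (8). The eigenprojector of $\Lambda$ is $F\mapsto(1,F)1$ up to $O(\epsilon)$. Hence $\Lambda$ moves by $O(\eta)+O(\epsilon^5)+O(\epsilon^8/\epsilon^2)=O(\eta)$. This proves Proposition 1. ∎

## V. The microscopic limit

In this section we let $m\to\infty$ with $sN_t\to\tau\in(0,\infty)$ and $K$ fixed. The microscopic eigenvalues are
$$\zeta_j=N_t\,\frac{z_j-m}{m}.$$
On the cylinder $\mathbb C/2\pi i\mathbb Z$ we define the orthonormal functions
$$\varphi_k(\zeta)=\frac{1}{(2\pi)^{1/2}(\pi\tau)^{1/4}}\exp\Big(-\frac{({\rm Re}\,\zeta-x_k)^2}{2\tau}-ik\,{\rm Im}\,\zeta\Big),\qquad x_k=\tau\Big(K+\frac12-k\Big). \tag{13}$$
Let $\mathbf E$ be the expectation in the determinantal process with kernel $\sum_{k\ge1}\varphi_k(\zeta)\overline{\varphi_k(\zeta')}$.

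**Theorem 1.** *Fix $N_c\ge3$, $\beta\ge0$, an integer $N_f\ge0$, $K\in\mathbb R$ and $\tau>0$. Let $\mu$ be given by (10), and let $m\to\infty$ with $sN_t\to\tau$. For continuous compactly supported functions $f_1,\dots,f_r$ on $\mathbb C$,*
$$\lim_{L\to\infty}\lim_{m\to\infty}\Big\langle\prod_{i=1}^r\sum_jf_i(\zeta_j)\Big\rangle=\mathbf E\Big[\prod_j(1-e^{\zeta_j})^{N_f}\prod_{i=1}^r\sum_j\sum_{l\in\mathbb Z}f_i(\zeta_j+2\pi il)\Big]. \tag{14}$$
*The inner limit exists for all sufficiently large even $L$.*

The limiting moments of $T$ grow too fast for the method of moments to apply. We identify the limit by cutting the time circle into independent pieces.

### A. The law of the propagator matrix

In this subsection all laws are those of the pure gauge theory. Write $T_{(N)}$ for $T(\epsilon)$ on a lattice of time extent $N$. For $1/\epsilon\le N\le C\epsilon^{-4}$, Proposition 1 shows that $\|T_{(N)}\|$ has bounded moments of every order and that $\det T_{(N)}\to1$ in $L^2$.

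**Lemma 2.** *For a fixed number of even lengths $N_i$ in this range, $T_{(N_1+\dots+N_J)}$ can be coupled to independent matrices $T_{(N_i)}$ so that $T_{(N_1+\dots+N_J)}-T_{(N_1)}\cdots T_{(N_J)}\to0$ in probability.*

*Proof.* Call the first $\lceil\epsilon^{-1/2}\rceil$ steps of each segment its gap, and the remaining steps its body. The product over a gap is $(1+O(\epsilon^{1/2}))h_i$, where $h_i\in\mathcal G$ is the product of its temporal links.

Restart (5) at the beginning of each body. At distance $j$ from the beginning this changes $B_t$ by $O((C\epsilon)^{2j+2})$. Moving this error to the left costs a factor $e^{C\epsilon j}$. The product over the body therefore changes by a left factor $1+O(\epsilon^2)$, and it now depends only on the variables of the body.

Integrate out the gaps at fixed $h_i$. By (3), the $h_i$ and the bodies become independent up to $o(1)$ in total variation. The $h_i$ are Haar distributed and the bodies are stationary open chains. The same description holds when each segment is closed on itself. Together with tightness this proves the lemma. ∎

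For an invertible matrix $M$, let $e^{\mathbf x_j(M)}$ be the positive diagonal entries of the upper triangular factor in its QR decomposition. If $v_\lambda$ is a unit highest weight vector, then
$$|\pi_\lambda(M)v_\lambda|=e^{\lambda\cdot\mathbf x(M)} .$$
Suppose $M_1,M_2$ are independent and the law of $M_1$ is invariant under right multiplication by the unitary factor of $M_2$. Then $\mathbf x(M_1M_2)$ is distributed as the sum of independent copies of $\mathbf x(M_1)$ and $\mathbf x(M_2)$.

**Lemma 3.** *Every subsequential limit $M$ of $T(\epsilon)$ takes values in $SL(n,\mathbb C)$, and its law is invariant under left and right multiplication by $SU(n)$. The vector $\mathbf x(M)$ is Gaussian on the hyperplane $\sum_j\mathbf x_j=0$, with mean $\tau\mathbf r$, where $\mathbf r_j=(n+1-2j)/2$, and covariance $\tau/2$ times the identity.*

*Proof.* For $N\asymp\epsilon^{-3}$, Proposition 1 says that all moments of $T_{(N)}$ converge to those of Haar measure on $SU(n)$. This measure has compact support, so the convergence holds in law.

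Fix $J$. Divide the time circle into $J$ equal long segments and $J+1$ segments of length $\asymp\epsilon^{-3}$, in alternating order. Along a further subsequence, Lemma 2 gives
$$M\overset{d}{=}\Theta_0M_1\Theta_1\cdots M_J\Theta_J .$$
The factors are independent, the $\Theta_i$ are Haar distributed on $SU(n)$, and the $M_i$ have a common law. This proves the invariance.

It also shows that $\mathbf x(M)$ is a sum of $J$ independent copies of $\mathbf y=\mathbf x(M_1\Theta_1)$. By Proposition 1 and Schur orthogonality, the mean of $e^{2\lambda\cdot\mathbf y}$ is $e^{\tau{\rm Cas}(\lambda)/J}$. Now
$${\rm Cas}(j\lambda)=j^2|\lambda^\circ|^2+2j\,\mathbf r\cdot\lambda,$$
where $\lambda^\circ$ is the traceless part of $\lambda$. The first, second and fourth moments of $e^{2\lambda\cdot\mathbf y}-1$ are therefore
$$\frac\tau J\big(|\lambda^\circ|^2+2\mathbf r\cdot\lambda\big)+O(J^{-2}),\qquad\frac{2\tau}J|\lambda^\circ|^2+O(J^{-2}),\qquad O(J^{-2}).$$
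Expand the logarithm to second order, let $J\to\infty$, and apply Lyapunov's central limit theorem. It follows that $2\lambda\cdot\mathbf x(M)$ is Gaussian with mean $2\tau\,\mathbf r\cdot\lambda$ and variance $2\tau|\lambda^\circ|^2$.

This holds for every partition $\lambda$. The Laplace transform of $\mathbf x(M)$ is thus entire, and it has the stated form on a dense subset of an open cone. Hence it has this form everywhere. ∎

To find the eigenvalues, let $\delta_n$ be an independent complex number. Its real part is centered Gaussian with variance $\tau/2n$, and its imaginary part is independent and uniform on $[0,2\pi/n)$. Then $M'=e^{\delta_n}M$ is bi-invariant under $U(n)$. The components of $\mathbf x(M')$ are independent Gaussians with means $\tau\mathbf r_j$ and variance $\tau/2$. By Appendix B, the eigenvalues $e^{x_j+i\vartheta_j}$ of $M'$ have a density proportional to
$$\prod_{i<j}\big|e^{x_i+i\vartheta_i}-e^{x_j+i\vartheta_j}\big|^2\prod_je^{-(n-1)x_j-x_j^2/\tau}. \tag{15}$$
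Since $\det M=1$, this also determines the eigenvalue law of $M$. That law is therefore the same for all subsequences.

Define points $\zeta_j^M$ on the cylinder by
$$\det\big(1+e^{\tau(K-n/2)-\zeta}M\big)=\prod_{j=1}^n\big(1-e^{\zeta^M_j-\zeta}\big). \tag{16}$$
By (15), the shifted points $\zeta_j^M+\delta_n$ form the determinantal process with kernel $\sum_{k=1}^n\varphi_k\bar\varphi_k$.

### B. The Dirac eigenvalues

Put $w=m(1+\zeta/N_t)$. For $|\zeta|\le2\epsilon^{-1/2}$ we have
$$N_t(E(w)-E(m))=\zeta+o(1),\qquad\big|1/(2w)-\epsilon\big|\le C|\zeta|\epsilon^5 .$$
By (9) and the pairing $\pm z_j$, the $\zeta_j$ in this disk are the zeros of
$$\Phi(\zeta)=\det\big(1+e^{N_t(\mu-E(w))}T(1/2w)\big).$$

For bounded $\zeta$, expand the squared Hilbert–Schmidt norm of $T(1/2w)-T(\epsilon)$ into four terms. By Proposition 1 all four have the same limiting mean, so the difference tends to zero in $L^2$. By holomorphy the convergence is locally uniform in $\zeta$. Hence $\Phi$ converges in law to the entire function (16). By Hurwitz's theorem its zeros converge jointly with it. By (9), the weight $\det^{N_f}(D+m)$, divided by a constant, converges jointly to $\prod_j(1-e^{\zeta_j^M})^{N_f}$.

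We need uniform integrability to pass to expectations. The normalized weight has bounded moments by Proposition 1. To count zeros, let
$$Y=1+\sup_{|\zeta|\le\epsilon^{-1/2}}\|T(1/2w)\| .$$
Proposition 1 with $\eta=\epsilon^4$ and the mean value inequality show that $Y$ has bounded moments. Put $r_*=\log Y+C$ with $C$ large.

If $5r_*\le\epsilon^{-1/2}$, then $|\Phi(r_*)|\ge2^{-n}$, and $|\Phi|\le e^{C'r_*}$ on $|\zeta-r_*|\le4r_*$. Jensen's formula then allows at most $C'r_*$ zeros in $|\zeta|\le r_*$. Otherwise the total number of eigenvalues is $nN_t\le C'r_*^8$. In both cases the number of $\zeta_j$ in a fixed compact set is at most $C'r_*^8$, which has bounded moments.

The normalized numerator and denominator of (2) therefore converge to the corresponding averages over the points $\zeta_j^M$.

### C. Infinite spatial volume

In a determinantal process with a Hermitian kernel $\mathcal K$, the mean of $\prod_j(1+f(\zeta_j))$ is at most $\exp\int f(\zeta)\mathcal K(\zeta,\zeta)\,d^2\zeta$ for $f\ge0$. For every $p\ge1$,
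$$\sum_k\int e^{p\,{\rm Re}\,\zeta}|\varphi_k|^2\,d^2\zeta=\sum_ke^{px_k+p^2\tau/4}<\infty .$$
Thus $\prod_j(1+e^{{\rm Re}\,\zeta_j})$ has moments bounded uniformly in $n$ for the shifted points. Restricting to the independent event ${\rm Re}\,\delta_n\ge0$ gives the same bounds for the $\zeta_j^M$. This product controls both the weight and the number of points in a compact set.

As $n\to\infty$ the kernels converge locally uniformly and $\delta_n\to0$ in probability. The same sum shows that points with large $|{\rm Re}\,\zeta_j|$ contribute negligibly to the weight, uniformly in $n$. The numerator therefore converges to the right hand side of (14).

The denominator converges to $\mathbf E\prod_j(1-e^{\zeta_j})^{N_f}$. This equals $1$, since the process is invariant under imaginary translations. This proves Theorem 1. ∎

## VI. The zero temperature limit at fixed mass

In Theorem 1 the mass goes to infinity before $\tau$ is allowed to become large. We now keep the mass fixed and let $N_t\to\infty$. The cancellations are then exponentially strong, and convergence in law is of no use.

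**Theorem 2.** *Let $N_f=1$, $N_c\ge3$, $\beta\ge0$, $L\ge6$ even, and $K<n/2$. Let $\mu$ be given by (10). There is $m_0=m_0(N_c,\beta,L,K)$ such that, for every $m\ge m_0$, the following hold as $N_t\to\infty$.*

*(a) $Z(\mu)/Z(0)\to1$.*

*(b) If $K\le0$, then $\|\rho\|/(nN_t)\to1$.*

*(c) If $K\ge500$, then*
$$\frac{K^2}{100}\le\liminf\frac{\log\|\rho\|}{sN_t}\le\limsup\frac{\log\|\rho\|}{sN_t}\le\frac{(K+1)^2}2 .$$

For $SU(3)$ the range in (c) is nonempty when $L\ge8$. If $K=xn/2\ge500$ with $0<x<1$, then (4) and (c) give, for large $N_t$,
$$\|\rho\|\ \ge\ \exp\Big(\frac{x^2N_c}{2200\,m^4}\,V\Big). \tag{17}$$
The coefficient of $V$ does not depend on $\beta$ or $L$.

### A. Partition functions and moments

In this section $\tau=sN_t\to\infty$. For bounded complex $y$, define the valence mass $w$ near $m$ by $E(w)=E(m)+sy$. Put
$$T_y=e^{\tau(K-n/2-y)}\,T(1/2w),\qquad R=\det(1+T_0)=\sum_{k=0}^ne_k(T_0),$$
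where $e_k=\chi_{(1^k)}$.

Let $\langle\cdot\rangle_0$ be the probability measure obtained by weighting the Yang–Mills measure with $1/\det T(\epsilon)$, and let $\|\cdot\|_p$ be its $L^p$ norm. By (9), the unquenched weight relative to this measure is proportional to $R(1+\delta)$. The term $R\delta$ is uniformly $O(e^{-N_t})$. At $\mu=0$ the corresponding weight is $1+O(e^{-N_t})$.

Proposition 1 applies with $\eta=C\epsilon^5$. The scalar prefactors are $e^{O(\epsilon^4N_t)}$, so inequivalent characters still give
$$\big\langle\chi_\lambda(T_0)\overline{\chi_\nu(T_y)}\big\rangle_0=O(e^{-c\epsilon^2N_t}). \tag{18}$$
Since ${\rm Cas}(1^l)=l(n+1-l)-l^2/n$, we have for large $N_t$
$$\big|\big\langle e_l(T_0)\overline{e_l(T_y)}\big\rangle_0\big|=\exp\tau\Big[l(2K+1-{\rm Re}\,y)-\Big(1+\frac1n\Big)l^2+O(\epsilon)\Big]. \tag{19}$$

For positive integers $p,q$ the operator norms satisfy $\|T\|^q=\|\pi_{(q)}(T)\|$ and $\|\pi_{(1^k)}(T)\|^p=\|\pi_{(p^k)}(T)\|$. Also ${\rm Cas}(q)\le q(n+q)$ and ${\rm Cas}(p^k)\le pk(n+p-k)$. Proposition 1 therefore gives
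$$\big\|\,\|T_y\|\,\big\|_{2q}\le Ce^{\tau[K-{\rm Re}\,y+q/2+O(\epsilon)]}, \tag{20}$$
$$\|R\|_{2p}\le C\max_ke^{\tau[k(2K+p-k)/2+O(\epsilon)]}\le Ce^{\tau[(K+p/2)^2/2+O(\epsilon)]}. \tag{21}$$

By (18), only $k=0$ and $k=n$ survive in $\langle R\rangle_0$:
$$\langle R\rangle_0=1+e^{\tau n[K-n/2+O(\epsilon)]}+O(e^{-c\epsilon^2N_t}). \tag{22}$$
This proves (a). For $K\le0$, equation (19) at $y=0$ shows that $\|R-1\|_2\to0$. Then $\rho$ differs by $o(N_t)$ in total variation from a positive measure of mass $nN_t$, which proves (b). The upper bound in (c) follows from (21) with $p=1$, since $\|\rho\|\le CnN_t\|R\|_2$.

These formulas also explain the parametrization (10). The second term of (22) is the state in which the lattice is saturated with baryons, and it takes over at $K=n/2+O(\epsilon)$. The average (19) with $l=1$ and $y=0$ describes a quark and a conjugate antiquark winding once around the time circle. If we write it as $e^{N_t(2\mu-m_\pi)}$, then $\mu=m_\pi/2$ corresponds to $K=1/(2n)+O(\epsilon)$.

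### B. The lower bound

We test $\rho$ against the determinant of a valence quark. Its antiholomorphic part acts as a conjugate quark, which can form pions with the sea quark. Choose
$$l_0=\lfloor K/8\rfloor,\qquad y_0=2K+1-2l_0\Big(1+\frac1n\Big)\ge\frac{7K}4,\qquad\mathbb D=\{|y-y_0|\le2\}.$$
The spectrum of $D$ lies in a disk independent of $N_t$, and the logarithm is locally integrable. Hence
$$\int_{\mathbb D}\Big|\int\log|z+w|\,d\rho(z)\Big|\,d^2y\le C_m\|\rho\|. \tag{23}$$

Put $q=\lceil3K/4\rceil$ and $q_0=\lfloor19q/10\rfloor$, so that $l_0<q_0<n$. By (9),
$$\log|\det(D+w)|={\rm Re}\,\Psi(y)+\mathcal R(y)+O(e^{-N_t}),$$
where $\Psi$ is the holomorphic function
$$\Psi(y)=nN_t\big(E(w)-\log2\big)-\log\det T(1/2w)+\sum_{l=1}^{q_0-1}\frac{(-1)^{l-1}}l\,{\rm tr}\,T_y^l .$$
The remainder of the logarithmic series obeys
$$|\mathcal R(y)|\le C\,\|T_y\|^{q_0}\Big(1+\big|\log|\det(1+T_y)|\big|\Big).$$
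For $\|T_y\|\le\frac12$ this is the bound on the tail of the series. For $\|T_y\|>\frac12$ it follows by bounding each term separately.

For every gauge field, the last factor has $L^{40}(\mathbb D)$ norm at most $C_mN_t$. This follows from (9), on writing $\det(D+w)$ as a product over eigenvalues. Apply Hölder's inequality with exponents $40,\ 20/19,\ 40$. Use (21) with $p=20$, and use (20) with ${\rm Re}\,y\ge7K/4-2$, noting that $20q_0/19\le2q$. We obtain
$$\int_{\mathbb D}\big\langle|R\,\mathcal R(y)|\big\rangle_0\,d^2y\le C_mN_t\exp\tau\Big[\frac{(K+10)^2}2-\Big(\frac{57K}{40}-1\Big)\Big(\frac{3K}8-\frac52\Big)+O(\epsilon)\Big].$$
Apart from the error term, the bracket is at most $-\frac{11}{320}K^2+14K+48$. This is negative for $K\ge500$, so the remainder tends to zero. By (22) and (23), the complex harmonic function $h(y)=\langle R\,{\rm Re}\,\Psi(y)\rangle_0$ satisfies
$$\|h\|_{L^1(\mathbb D)}\le C_m\|\rho\|+o(1).$$

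The antiholomorphic part of $h$ is $G(y)=\frac12\langle R\,\overline{\Psi(y)}\rangle_0$. The interior estimate for $\partial_{\bar y}h$ gives
$$|G(y_0)-G(y_0+1)|\le C_m\|\rho\|+o(1). \tag{24}$$

We now evaluate $G$. The first term of $\Psi$ contributes $O_m(N_t)$. So does the second. Indeed, the terms $k=0,n$ of $R$ are positive with bounded mean, and $|\log\det T|\le CN_t$. The terms $0<k<n$ are exponentially small by Proposition 1(i) and Cauchy's formula in the exponent of $\overline{\det T(1/2w)}$.

For the third term of $\Psi$ we use the hook expansion
$${\rm tr}\,T^l=\sum_{j=0}^{l-1}(-1)^j\chi_{(l-j,1^j)}(T).$$
A hook with $0<l<n$ boxes is equivalent on $SU(n)$ to a column $(1^k)$ only if it equals that column. By (18),
$$G(y)=\sum_{l=1}^{q_0-1}\frac1{2l}\big\langle e_l(T_0)\overline{e_l(T_y)}\big\rangle_0+O_m(N_t).$$
At $y=y_0$ the bracket in (19) equals
$$\Big(1+\frac1n\Big)\big[l_0^2-(l-l_0)^2\big]+O(\epsilon).$$
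At $y=y_0+1$ it is lower by $l$. For small $\epsilon$, the single term with $l=l_0$ and $y=y_0$ therefore dominates the left hand side of (24) exponentially. Hence $\|\rho\|\ge e^{\tau(l_0^2-1)}$ for large $N_t$. Since $l_0^2-1\ge K^2/100$, Theorem 2 follows. ∎

## VII. Results and explicit examples

This section evaluates the limit in Theorem 1, with $\varphi_k$ and $x_k$ as in (13).

### A. The quenched and one-flavor densities

For $N_f=0$ the microscopic density is $\sum_{k\ge1}|\varphi_k(\zeta)|^2$.

For $N_f=1$ we start from the $n$-point process. The mean of $\prod_jf(\zeta_j)$ in this process is $\det\big(\int\bar\varphi_jf\varphi_k\big)_{j,k\le n}$. Multiplication by $e^\zeta$ maps $\varphi_k$ to a multiple of $\varphi_{k-1}$, and maps $\varphi_1$ to a function orthogonal to all the $\varphi_k$. The matrix of $1-e^\zeta$ is thus unipotent, and its inverse sends $\varphi_k$ to $\sum_{j<k}e^{j\zeta}\varphi_k$.

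Take $f=(1-e^\zeta)(1+tf_1)$, differentiate at $t=0$, and let $n\to\infty$. The microscopic one-flavor density of lattice QCD is
$$\varrho(\zeta)=\frac1{2\pi\sqrt{\pi\tau}}\sum_{k=1}^\infty\exp\Big(-\frac{({\rm Re}\,\zeta-x_k)^2}\tau\Big)\big(1-e^{k\zeta}\big). \tag{25}$$
It is complex, and it vanishes at the quark mass $\zeta=0$.

### B. Comparison with chiral random matrix theory

In the variables $\hat z=z\Sigma V$, $\hat m=m\Sigma V$ and $\hat\mu^2=\mu^2F_\pi^2V$, the one-flavor density of [3,4] at zero topological charge is
$$\rho_{\rm RMT}=\frac{|\hat z|^2}{2\pi\hat\mu^2}\,e^{-\frac{\hat z^2+\hat z^{*2}}{8\hat\mu^2}}K_0\Big(\frac{|\hat z|^2}{4\hat\mu^2}\Big)\int_0^1dt\,t\,e^{-2\hat\mu^2t^2}I_0(\hat z^*t)\Big[I_0(\hat zt)-\frac{I_0(\hat z)I_0(\hat mt)}{I_0(\hat m)}\Big].$$
We place the quark mass near the edge of the spectrum by setting
$$\hat m=2\hat\mu^2-\sqrt2\,\hat\mu\,b,\qquad\hat z=\hat m+\sqrt2\,\hat\mu\,u .$$
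Substitute $v=\sqrt2\,\hat\mu(1-t)$ and use the large argument forms of the Bessel functions. In (25), put $K=b/\sqrt\tau$ and $\zeta=\sqrt\tau\,u$, so that the sum becomes a Riemann sum in $v=\sqrt\tau\,k$. The two limits coincide:
$$\lim_{\hat\mu\to\infty}2\hat\mu^2\rho_{\rm RMT}=\lim_{\tau\to0}\tau\varrho(\sqrt\tau\,u)=\frac1{2\pi^{3/2}}\int_0^\infty dv\;e^{-({\rm Re}\,u-b+v)^2}\big(1-e^{uv}\big). \tag{26}$$
Thus the edge form of the random matrix density, including its normalization and its oscillating part, is a limit of the spectral density of $SU(3)$ lattice QCD at every coupling.

### C. The amplitude and the chiral condensate

Over one period, the $k$-th oscillating term of (25) has $L^1$ norm
$$\exp\tau\big[k(K+\tfrac12)-\tfrac34k^2\big].$$
For large $K$ the maximal exponent is asymptotic to $\tau K^2/3$, attained near $k=2K/3$. This value lies between the bounds that Theorem 2 proves at fixed mass.

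Summed over all periods, the kernel $1/(m-z)$ of the chiral condensate becomes, up to an additive constant and the factor $N_t/m$, the function $e^\zeta/(1-e^\zeta)$. Integration over ${\rm Im}\,\zeta$ gives
$$\int\sum_k|\varphi_k|^2\,\frac{e^\zeta}{1-e^\zeta}\,d^2\zeta=-\sum_k\int_{{\rm Re}\,\zeta>0}|\varphi_k|^2\,d^2\zeta,$$
$$\int\varrho\,\frac{e^\zeta}{1-e^\zeta}\,d^2\zeta=\sum_k\int|\varphi_k|^2\big(e^\zeta+\dots+e^{k\zeta}\big)\,d^2\zeta=0 .$$
The smooth part of the limiting density would lower the condensate by an amount that grows linearly with $K$. The oscillating part cancels this exactly. This is the mechanism found in [5] for the random matrix model.

## VIII. Conclusions

We have derived the unquenched microscopic Dirac spectrum near the quark mass from four-dimensional lattice QCD with heavy staggered quarks, at any gauge coupling. For one flavor we have also shown, at a fixed large mass and volume, that the spectral density becomes exponentially large in a range of chemical potentials where the partition function keeps its vacuum value. The oscillations found in [4] are therefore present in a gauge theory with three colors and a local action.

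Several restrictions remain. The mass must be large in a way that depends on the coupling and the spatial volume, so we obtain no continuum limit and no statement on the chiral limit. We probe the edge of the spectrum near a heavy mass, and the Bessel structure at the origin is not visible there. At fixed mass we have only bounds on the exponent, although (25) suggests the value $K^2/3$ for large $K$. Finally, the remainder estimate in section VI B is too weak for two or more flavors, so Theorem 2 is limited to one.

## Appendix A: Closing the time circle

We prove (11). Let $j$ be the smallest even integer larger than $\ell$. After $j$ steps the whole window has been renewed. Hence $\mathcal L^{j/2}$ has a continuous kernel $k_j(\omega,\omega')$ with respect to the product of the stationary and Haar measures, and $|k_j|\le C^\ell$. Since ${\rm var}_i\le2\sup$, the norm of $k_j(\cdot,\omega')$ is also at most $C^\ell$, with a larger constant.

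Put $i=(N_t-j)/2$. The kernel of $\mathcal L^{N_t/2}$ is $\mathcal L^ik_j(\cdot,\omega')$. Setting $\omega'=\omega$ and integrating identifies the first window with the last, which gives the periodic lattice. Thus
$$\big(1+O(\theta^{N_t})\big)\,{\rm tr}\,J\mathcal M=\int{\rm tr}\,J\big[\mathcal L^ik_j(\cdot,\omega)\big](\omega)\,d\omega .$$

Insert $1=\Pi_\epsilon+(1-\Pi_\epsilon)$ next to $\mathcal L^i$. The first term is the diagonal integral of a kernel of finite rank, and equals ${\rm Tr}(J\mathcal L^{N_t/2}\Pi_\epsilon)$. For small $\epsilon$ we have $\|\mathcal L^i(1-\Pi_\epsilon)\|\le C\theta_1^i$ with a fixed $\theta_1<1$. The second term is therefore at most $C^{\ell+1}\theta_1^i$. This is $O(e^{-cN_t})$ if $\delta_0$ is small enough, independently of $\epsilon$. The normalization error is $O(\theta^{N_t}e^{C\epsilon N_t})$, which is of the same form.

## Appendix B: Eigenvalues of bi-invariant matrices

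The following relation is a form of the correspondence between singular values and eigenvalues of Kieburg and Kösters [18]. We include the short derivation.

Let $M'$ be bi-invariant under $U(n)$, and let $\mathbf x(M')$ have a bounded continuous density $q$. Then the eigenvalues $e^{x_j+i\vartheta_j}$ have density
$$C_n\prod_{i<j}\big|e^{x_i+i\vartheta_i}-e^{x_j+i\vartheta_j}\big|^2\;e^{-2\sum_j(n-j)x_j}\,q(x)$$
with respect to $dx\,d\vartheta$.

Suppose first that $M'$ has a density $f$. Let $F(x)$ be the integral of $f$ over the strictly upper entries of a triangular matrix with diagonal $e^{x_j+i\vartheta_j}$. By invariance it does not depend on the phases. The Jacobian of the QR decomposition gives
$$q(x)\propto F(x)\prod_je^{2(n-j+1)x_j}.$$
The Jacobian of the Schur decomposition gives the eigenvalue density as the squared Vandermonde determinant times $F(x)\prod_je^{2x_j}$. The constants depend only on $n$, and eliminating $F$ proves the formula.

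In general, multiply $M'$ by an independent bi-invariant matrix with a density concentrated near $U(n)$. This convolves $q$ with an approximate identity, and we pass to the limit. For $q(x)\propto\exp(-|x-\tau\mathbf r|^2/\tau)$ we obtain (15).
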